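# Local and Box-Constrained Global Recovery in Tensor Completion by the Ratio of the Nuclear and Frobenius Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Lou, Tian, and Wang proved that a tensor of low tubal rank locally minimizes the ratio of the tensor nuclear and Frobenius norms (TNF) when the measurements satisfy a null space property (NSP). That property fails in tensor completion as soon as one entry is missing. We replace it by a weaker condition, which gives an explicit radius of optimality and restricts the other stationary points. We verify this condition for a fixed $\mu$-incoherent $n\times n\times n_3$ tensor $\mathcal X$ of tubal rank $r$ whose entries are observed independently with probability $p$. Let $\tau=\|\mathcal X\|_F^2/\|\mathcal X\|_*$, and let $\beta\tau$ be the largest Frobenius norm of a horizontal or lateral slice. If $p\ge C(\mu r/n+\beta^2)\log(2nn_3)$, then with high probability $\mathcal X$ is the unique TNF minimizer among the completions within entrywise distance $c\tau\sqrt{p/(nn_3)}$. This radius is optimal up to a constant whenever $p\le1/2$ and the TNF value of $\mathcal X$ is at least $\sqrt2$. If a valid bound on the entries is added to the model, then with high probability $\mathcal X$ is the unique global minimizer from $O(nn_3(\mu r\log(2nn_3)+\alpha^2r))$ expected samples, where $\alpha$ is the ratio of the bound to the root-mean-square entry.

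**Key words.** tensor completion, tubal rank, ratio of norms, null space property, sample complexity

**MSC codes.** 15A69, 15A83, 60B20, 90C26

## 1. Introduction

Color images, videos, and seismic records are naturally stored as third-order tensors, and often only some of their entries are available. Low-rank tensor completion infers the remaining entries from an assumption of low rank. In the framework of the tensor singular value decomposition (t-SVD) [7], the relevant rank is the tubal rank, and the standard convex surrogate is the tensor nuclear norm (TNN) [9].

The convex theory is well developed. Candès and Recht [2] and Candès and Tao [3] proved that the nuclear norm completes incoherent matrices. Chen [4] removed the joint incoherence assumption, and Zhang and Aeron [17] treated TNN. Recently, Hariri [6] and Yan et al. [15] reached the optimal order $\mu rn\log n$ of samples for $n\times n$ matrices.

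Less is known for scale-invariant surrogates. Rahimi et al. [12] showed that sparse vectors locally minimize $\ell_1/\ell_2$ under a strong null space property (NSP). Xu et al. [14] and Yu and Huang [16] relaxed the required constant. Zheng, Lou, Tian, and Wang [18] introduced the ratio of the tensor nuclear and Frobenius norms (TNF). Their main result [18, Theorem 3.5] says that a feasible tensor of tubal rank $r$ is a local minimizer under a tensor NSP with constant $s<\sqrt r/(\sqrt r+n\sqrt{n_3})$. Fan et al. [5] proved an analogue with a Ky Fan norm in the denominator. Local optimality under incoherence was obtained in [19] for robust principal component analysis, where every entry is observed.

The NSP of [5, 18] does not hold for any incomplete sampling set, because a single unobserved entry gives a null tensor of tubal rank one. These theorems therefore do not cover completion, and the sample size and error bound for TNF were left open in [18]. We know of no earlier recovery guarantee for TNF-based completion, even for matrices. This paper makes three contributions.

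- We strengthen [18, Theorem 3.5]. Under a weaker hypothesis, we obtain strict optimality in an explicit ball and restrictions on the other stationary points (Theorem 3.2).
- We verify this hypothesis for a fixed incoherent tensor under Bernoulli sampling at an explicit rate (Theorem 4.1). Global recovery follows when the model includes a bound on the entries (Corollary 4.2). Under an additional entrywise condition, we also obtain an error bound (Proposition 4.3).
- We prove converses (Theorem 4.6). For $p\le 1/2$, the radius has the optimal order for every target with TNF value at least $\sqrt2$. The sampling rate for local optimality is optimal in the worst case up to at most one logarithm.

The main tool is a bound on the entrywise $\ell_1$ norm of a null tensor by the nuclear norm of its component off the tangent space (Lemma 4.4). We combine it with a tensor version of the dual certificate of Yan et al. [15].

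Section 2 fixes the notation. Section 3 treats general linear measurements, and section 4 treats completion. Section 5 concludes, and the proofs are in the appendices.

## 2. Notations and preliminaries

We work in $\mathbb R^{n_1\times n_2\times n_3}$ and put
$$n=\min\{n_1,n_2\},\qquad d=\max\{n_1,n_2\},\qquad N=(n_1+n_2)n_3,\qquad L=\log N.$$
The letter $C$ denotes absolute constants that may change from line to line. For an index $a=(i,j,l)$, $\mathcal E_a$ is the corresponding standard basis tensor. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise. In analogy with [4], we set
$$\|\mathcal A\|_{\infty,2}=\max\Big\{\max_i\|\mathcal A_{i::}\|_F,\ \max_j\|\mathcal A_{:j:}\|_F\Big\}.$$

Let $\bar A^{(1)},\dots,\bar A^{(n_3)}$ be the frontal slices of $\mathcal A$ after the discrete Fourier transform along its tubes. The t-product $*$ and the transpose $\mathcal A^*$ act on these Fourier slices as the matrix product and the conjugate transpose. The tubal rank is the largest rank of a Fourier slice. As in [9, 18],
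$$\|\mathcal A\|_*=\frac1{n_3}\sum_k\|\bar A^{(k)}\|_*,\qquad \|\mathcal A\|=\max_k\|\bar A^{(k)}\|_2,\qquad \|\mathcal A\|_{\rm TNF}=\frac{\|\mathcal A\|_*}{\|\mathcal A\|_F}.$$
The first two norms are dual to each other. Moreover, $\|\mathcal A\|$ is the spectral norm of the $n_1n_3\times n_2n_3$ block circulant matrix $\mathrm{bcirc}(\mathcal A)$, so $\|\mathcal A\|_\infty\le\|\mathcal A\|$. Since $\|\mathcal A\|_F^2=n_3^{-1}\sum_k\|\bar A^{(k)}\|_F^2$, a tensor of tubal rank at most $r$ satisfies
$$\|\mathcal A\|_*\le\sqrt r\,\|\mathcal A\|_F. \tag{2.1}$$
Equality holds exactly when the $r$ leading singular values of all Fourier slices have one common value.

Throughout, the target $\mathcal X\ne\mathcal O$ has tubal rank $r$. We fix a skinny t-SVD $\mathcal X=\mathcal U*\mathcal S*\mathcal V^*$, where $\mathcal U$ and $\mathcal V$ have $r$ lateral slices and $\mathcal U^**\mathcal U=\mathcal V^**\mathcal V=\mathcal I$.

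**Definition 2.1** (tangent projections [2, 17]). With $\mathcal P=\mathcal U*\mathcal U^*$ and $\mathcal Q=\mathcal V*\mathcal V^*$, define the orthogonal projections
$$P_\perp\mathcal W=(\mathcal I-\mathcal P)*\mathcal W*(\mathcal I-\mathcal Q),\qquad P_T\mathcal W=\mathcal W-P_\perp\mathcal W.$$

**Definition 2.2** (incoherence). The numbers $\lambda\in[r/n,1]$ and $\mu\ge1$ are defined by
$$\lambda=\frac{\mu r}{n}=\max\Big\{\max_i\|\mathcal U_{i::}\|_F^2,\ \max_j\|\mathcal V_{j::}\|_F^2\Big\}.$$

We also write
$$\rho=\|\mathcal X\|_{\rm TNF}\le\sqrt r,\qquad \tau=\frac{\|\mathcal X\|_F^2}{\|\mathcal X\|_*},\qquad \beta=\frac{\|\mathcal X\|_{\infty,2}}{\tau},\qquad \mathcal G=\mathcal U*\mathcal V^*-\frac{\mathcal X}{\tau}.$$

## 3. Local optimality of the TNF model

For a linear operator $\mathcal F$ with null space $\mathcal N(\mathcal F)$, consider
$$\min_{\mathcal Z}\ \|\mathcal Z\|_{\rm TNF}\quad\text{s.t.}\quad\mathcal F(\mathcal Z)=\mathcal F(\mathcal X). \tag{3.1}$$
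A nonzero tensor $\mathcal Z$ in a convex set $\Gamma$ is *stationary on $\Gamma$* if the one-sided derivative of TNF at $\mathcal Z$ toward every point of $\Gamma$ is nonnegative. Every local minimizer on $\Gamma$ is stationary.

**Definition 3.1.** The operator $\mathcal F$ satisfies the *tangent NSP* at $\mathcal X$ with constant $\theta\in[0,1)$ if every nonzero $\mathcal W\in\mathcal N(\mathcal F)$ satisfies
$$P_\perp\mathcal W\neq\mathcal O\qquad\text{and}\qquad|\langle\mathcal G,\mathcal W\rangle|\le\theta\|P_\perp\mathcal W\|_*.$$

Under this condition $\mathcal O$ is infeasible, since $P_\perp\mathcal X=\mathcal O$. By compactness, every norm $\|\cdot\|_\diamond$ admits a constant $\gamma>0$ such that
$$\|\mathcal W\|_\diamond\le\gamma\|P_\perp\mathcal W\|_*\qquad\forall\,\mathcal W\in\mathcal N(\mathcal F). \tag{3.2}$$
We denote the dual norm by $\|\cdot\|_{\diamond'}$.

**Theorem 3.2.** *Suppose that $\mathcal F$ satisfies the tangent NSP at $\mathcal X$ with constant $\theta$, and that (3.2) holds. Let $\mathcal Z=\mathcal X+\mathcal W\ne\mathcal X$ be feasible, and put $\epsilon=\gamma\|\mathcal W\|_{\diamond'}/\tau$.*

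*(i) We have*
$$\|\mathcal Z\|_*-\rho\|\mathcal Z\|_F\ge(1-\theta-\epsilon/2)\|P_\perp\mathcal W\|_*.$$
*Hence $\mathcal X$ is the unique minimizer of (3.1) in the ball $\|\mathcal Z-\mathcal X\|_{\diamond'}<2(1-\theta)\tau/\gamma$.*

*(ii) If $\epsilon\le(1-\theta)/2$ and $\mathcal Z$ is stationary on a convex set containing $\mathcal X$, then*
$$\langle\mathcal Z,\mathcal X\rangle\le\frac{\epsilon}{1-\theta}\|\mathcal X\|_F^2\qquad\text{and}\qquad\|\mathcal Z\|_{\rm TNF}\ge\frac{\rho}{6\epsilon}.$$

To compare with [18], let $\mathcal W_r$ retain the $r$ leading singular values of each Fourier slice of $\mathcal W$, and let $\mathcal W_{r^c}=\mathcal W-\mathcal W_r$. The NSP used there is
$$\|\mathcal W_r\|_*\le s\|\mathcal W_{r^c}\|_*\qquad\forall\,\mathcal W\in\mathcal N(\mathcal F). \tag{3.3}$$

**Proposition 3.3.** *If (3.3) holds with $s<1/(1+\sqrt{rn_3})$, then the tangent NSP holds at every tensor of tubal rank $r$, with $\theta=\sqrt{rn_3}\,s/(1-s)$. Moreover, (3.2) holds for the nuclear norm with $\gamma=(1+s)/(1-s)$.*

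The hypothesis of [18, Theorem 3.5] can be written as $s<1/(1+\frac nr\sqrt{rn_3})$, so that theorem follows from Theorem 3.2. The constant in Proposition 3.3 is the tensor counterpart of one in [14], and we do not claim that it is sharp. Both results are proved in Appendix A.

*Remark 3.4.* If all $rn_3$ leading singular values of $\mathcal X$ are equal, then $\mathcal G=\mathcal O$. In that case injectivity of $\mathcal F$ on the range of $P_T$ already makes $\mathcal X$ a strict local minimizer.

## 4. Guarantees for TNF-based tensor completion

Let $\mathcal X$ be fixed, and let $\Omega$ contain each index independently with probability $p\in(0,1]$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero. The completion model of [18] is
$$\min_{\mathcal Z}\ \|\mathcal Z\|_{\rm TNF}\quad\text{s.t.}\quad P_\Omega(\mathcal Z-\mathcal X)=\mathcal O. \tag{4.1}$$
If $a\notin\Omega$, then $\mathcal E_a$ violates (3.3) for every $s$. In addition, $\|\mathcal X+t\mathcal E_a\|_{\rm TNF}\to1$ as $t\to\infty$, so a target with $\rho>1$ cannot be a global minimizer of (4.1). We therefore ask how far its optimality extends.

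### 4.1. Sample size and error bound

The following theorem is our main result.

**Theorem 4.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Suppose that*
$$p\ge C_0\left(\frac{\mu r}{n}L+\min\Big\{\beta^2L,\ \frac{dn_3\|\mathcal X\|_\infty^2}{\tau^2}\Big\}\right), \tag{4.2}$$
*and set*
$$R=c_0\,\tau\sqrt{\frac{p}{dn_3}}. \tag{4.3}$$
*With probability at least $1-5N^{-12}$, every $\mathcal Z$ that is feasible for (4.1) and has $0<\|\mathcal Z-\mathcal X\|_\infty\le R$ satisfies the following.*

*(i) Its TNF value exceeds that of $\mathcal X$:*
$$\|\mathcal Z\|_{\rm TNF}\ge\|\mathcal X\|_{\rm TNF}+\frac{R\,\|\mathcal Z-\mathcal X\|_1}{\tau\,\|\mathcal Z\|_F}.$$

*(ii) If $\mathcal Z$ is stationary on a convex set containing $\mathcal X$, then*
$$\|\mathcal Z\|_{\rm TNF}\ge2\|\mathcal X\|_{\rm TNF}\qquad\text{and}\qquad\langle\mathcal Z,\mathcal X\rangle\le\frac{\|\mathcal Z-\mathcal X\|_\infty}{6R}\|\mathcal X\|_F^2.$$

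No lower bound on the nonzero singular values is assumed. If each horizontal and lateral slice carries an $O(1/n)$ share of $\|\mathcal X\|_F^2$, then $\beta^2=O(r/n)$, and (4.2) asks for $O(\mu r\,dn_3L)$ expected samples.

In imaging, a bound $B\ge\|\mathcal X\|_\infty$ is usually known. This leads to the model
$$\min_{\mathcal Z}\ \|\mathcal Z\|_{\rm TNF}\quad\text{s.t.}\quad P_\Omega(\mathcal Z-\mathcal X)=\mathcal O,\quad\|\mathcal Z\|_\infty\le B. \tag{4.4}$$
As with the spikiness ratio of [10], we measure $B$ by $\alpha=B\sqrt{n_1n_2n_3}/\|\mathcal X\|_F$. Then
$$dn_3B^2/\tau^2=\alpha^2\rho^2/n. \tag{4.5}$$

**Corollary 4.2** (global recovery). *For a sufficiently large absolute constant $C$, each of the following holds with probability at least $1-5N^{-12}$.*

*(i) If $p\ge C(\mu rL+\alpha^2\rho^2)/n$, then $\mathcal X$ is the unique global minimizer of (4.4), and every other stationary point has TNF value at least $2\rho$.*

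*(ii) Suppose that the entries of $\mathcal X$ lie in $[b,B]$ with $b>0$, and restrict the entries in (4.4) to this interval. If $p\ge C(\mu rL+(B/b)^2\alpha^2\rho^2)/n$, then $\mathcal X$ is the only stationary point.*

*Proof.* By (4.5), both hypotheses imply (4.2). In case (i) we also have $R\ge2B$, so Theorem 4.1 covers the whole feasible set. In case (ii) we have $R\ge B^2/b$, and every feasible $\mathcal Z$ has $\|\mathcal Z-\mathcal X\|_\infty\le B\le R$. A stationary $\mathcal Z\ne\mathcal X$ would satisfy $\langle\mathcal Z,\mathcal X\rangle\le\frac b{6B}\|\mathcal X\|_F^2$. This contradicts $\mathcal Z_a\ge\frac bB\mathcal X_a>0$ for all $a$. ∎

**Proposition 4.3** (error bound). *Suppose that $p\ge C_0(\lambda L+dn_3\|\mathcal G\|_\infty^2)$, and let $R$ be given by (4.3). With probability at least $1-N^{-12}$, every nonzero $\mathcal Z$ with $\|\mathcal Z-\mathcal X\|_\infty\le R$ and $\|\mathcal Z\|_{\rm TNF}\le\rho$ satisfies*
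$$\|\mathcal Z-\mathcal X\|_1\le\frac4p\|P_\Omega(\mathcal Z-\mathcal X)\|_1.$$

For example, suppose in addition that $2B\le R$ and that noisy data $\mathcal M$ satisfy $\|P_\Omega(\mathcal M-\mathcal X)\|_1\le\eta$. Replace the equality in (4.4) by $\|P_\Omega(\mathcal Z-\mathcal M)\|_1\le\eta$. Then every minimizer has $\ell_1$ error at most $8\eta/p$.

These results rest on two lemmas.

**Lemma 4.4** (entrywise NSP). *There is an absolute constant $C_1\ge1$ such that, if $p\ge C_1\lambda L$, then with probability at least $1-N^{-12}$,*
$$\|\mathcal W\|_1\le C_1\sqrt{\frac{dn_3}{p}}\,\|P_\perp\mathcal W\|_*+\frac2p\|P_\Omega\mathcal W\|_1\qquad\text{for all }\mathcal W.$$

**Lemma 4.5** (certificate). *There is an absolute constant $C_2\ge C_1$ with the following property. Let $\mathcal H$ be a fixed tensor with $\mathcal H=\mathcal P*\mathcal H$. If $p\ge C_2\lambda L$, then with probability at least $1-2N^{-12}$,*
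$$|\langle\mathcal H,\mathcal W\rangle|\le C_2\|\mathcal H\|_{\infty,2}\sqrt{L/p}\;\|P_\perp\mathcal W\|_*\qquad\forall\,\mathcal W\in\mathcal N(P_\Omega).$$

The proof of Lemma 4.4 uses symmetrization and contraction, as does the restricted strong convexity bound of Negahban and Wainwright [10]. Their bound involves the full nuclear norm and gives approximate recovery. Ours involves only $\|P_\perp\mathcal W\|_*$, which is why it gives exact recovery on a large box. Lemma 4.5 adapts the construction in [15] to tensors and to a general $\mathcal H$. Appendix B proves both lemmas, Theorem 4.1, and Proposition 4.3.

### 4.2. Sharpness analysis

**Theorem 4.6.**

*(i) Let $\mathcal X$ be any tensor with $\rho^2\ge2$, and let $1/(nn_3)\le p\le1/2$. With probability at least $1-2e^{-d/64}$, some $\mathcal Z$ feasible for (4.1) satisfies*
$$\|\mathcal Z-\mathcal X\|_\infty\le160\,\tau\sqrt{p/(dn_3)}\qquad\text{and}\qquad\|\mathcal Z\|_{\rm TNF}<\rho.$$

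*(ii) Let $\mathcal X$ be any tensor with $\beta^2>16\lambda$, and let $p\le\min\{1/4,\beta^2/32\}$. With probability at least $1/2$, $\mathcal X$ is not a local minimizer of (4.1).*

*(iii) Let $n_1=n_2=n$, and let $r\ge2$ and $\ell\ge1$ be integers with $r\ell\le n$. There is a tensor of tubal rank $r$ with $\lambda=\beta^2=1/\ell$ such that, if $p\le\min\{1/2,\frac14\lambda\log(nn_3)\}$, then with probability at least $1-e^{-\sqrt{nn_3}}$ it is not a local minimizer of (4.1).*

The proof is in Appendix C. Part (i) shows that the radius (4.3) has the optimal order for each such target. It also shows that the term $\alpha^2\rho^2/n$ in Corollary 4.2(i) is needed. Indeed, if in addition $B\ge2\|\mathcal X\|_\infty$ and $p\le\alpha^2\rho^2/(320^2n)$, then by (4.5) the tensor in part (i) is feasible for (4.4). Part (iii) shows that the term $\mu rL/n$ is needed in the worst case. Part (ii) shows that the dependence on $\beta$ is needed, up to the factor $L$.

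*Remark 4.7.* The parameter $\beta$ has no counterpart in the convex theory. Let $n_3=1$, and let $u_1,\dots,u_r\in\mathbb R^n$ be normalized indicators of disjoint sets of size $\ell$. The matrix $\sqrt r\,u_1u_1^T+\sum_{k\ge2}u_ku_k^T$ has $\tau\le2$ and $\beta^2\ge r\lambda/4$. For $r>64$, TNF therefore needs $p$ of order at least $\min\{1,\mu r^2/n\}$ even for local optimality. The nuclear norm recovers the same matrix at order $\mu r\log n/n$ [6, 15].

## 5. Conclusions

We weakened the hypothesis and strengthened the conclusion of the local optimality theorem of [18], so that it covers completion from random entries. We determined the order of the entrywise radius of optimality when $\rho^2\ge2$, $p\le1/2$, and (4.2) holds, and we proved global recovery for the box-constrained model. A factor $L$ remains between the sufficient and necessary dependence on $\beta^2$. Our results concern minimizers and stationary points. They do not show that the algorithm of [18] keeps its iterates within the radius (4.3).

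## Appendix A. Proofs of Theorem 3.2 and Proposition 3.3

**Lemma A.1.** *For every $\mathcal W$, the tensor $\mathcal Z=\mathcal X+\mathcal W$ satisfies*
$$\|\mathcal Z\|_*\ge\|\mathcal X\|_*+\langle\mathcal X,\mathcal W\rangle/\tau+\langle\mathcal G,\mathcal W\rangle+\|P_\perp\mathcal W\|_*, \tag{A.1}$$
$$\|\mathcal Z\|_*-\rho\|\mathcal Z\|_F\ge\|P_\perp\mathcal W\|_*+\langle\mathcal G,\mathcal W\rangle-\|\mathcal W\|_F^2/(2\tau). \tag{A.2}$$

*Proof.* Choose $\mathcal J$ with $\|\mathcal J\|\le1$ and $\langle\mathcal J,P_\perp\mathcal W\rangle=\|P_\perp\mathcal W\|_*$. In each Fourier slice, $\mathcal U*\mathcal V^*$ and $P_\perp\mathcal J$ have orthogonal row spaces and orthogonal column spaces. Hence $\|\mathcal U*\mathcal V^*+P_\perp\mathcal J\|\le1$, and pairing this tensor with $\mathcal Z$ gives (A.1).

Since $\rho/\|\mathcal X\|_F=1/\tau$, the inequality of arithmetic and geometric means gives
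$$\rho\|\mathcal Z\|_F\le\frac{\|\mathcal Z\|_F^2+\|\mathcal X\|_F^2}{2\tau}=\|\mathcal X\|_*+\frac{\langle\mathcal X,\mathcal W\rangle}{\tau}+\frac{\|\mathcal W\|_F^2}{2\tau}.$$
Subtracting this from (A.1) proves (A.2). ∎

*Proof of Theorem 3.2.* By duality and (3.2),
$$\|\mathcal W\|_F^2\le\|\mathcal W\|_\diamond\|\mathcal W\|_{\diamond'}\le\epsilon\tau\|P_\perp\mathcal W\|_*. \tag{A.3}$$
Together with (A.2), this proves (i).

For (ii), put
$$x=\frac{\langle\mathcal X,\mathcal W\rangle}{\|\mathcal X\|_F^2},\qquad w=\frac{\|\mathcal W\|_F}{\|\mathcal X\|_F},\qquad u=\frac{\|P_\perp\mathcal W\|_*}{\|\mathcal X\|_*}>0.$$
Then (A.3) reads $w^2\le\epsilon u$, and (A.1) gives $\|\mathcal Z\|_*\ge\|\mathcal X\|_*(1+x+(1-\theta)u)$.

By convexity, the derivative of the nuclear norm at $\mathcal Z$ along $\mathcal X-\mathcal Z$ is at most $\|\mathcal X\|_*-\|\mathcal Z\|_*$. The derivative of TNF in that direction is therefore at most
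$$\frac1{\|\mathcal Z\|_F}\left(\|\mathcal X\|_*-\frac{\|\mathcal Z\|_*\langle\mathcal Z,\mathcal X\rangle}{\|\mathcal Z\|_F^2}\right).$$
Stationarity makes this quantity nonnegative. If $1+x>0$, it follows that
$$(1+x)\big(1+x+(1-\theta)u\big)\le1+2x+w^2,$$
and so $(1+x)(1-\theta)u\le w^2\le\epsilon u$. Thus $1+x\le\epsilon/(1-\theta)$, which also holds if $1+x\le0$. This is the first claim.

In particular, $w\ge|x|\ge1/2$. Since $P_\perp\mathcal W=P_\perp\mathcal Z$, we have
$$u\le\|\mathcal Z\|_*/\|\mathcal X\|_*\le(1+w)\|\mathcal Z\|_{\rm TNF}/\rho.$$
Hence $\|\mathcal Z\|_{\rm TNF}\ge\rho w^2/(\epsilon(1+w))\ge\rho/(6\epsilon)$. ∎

*Proof of Proposition 3.3.* Let $\mathcal W\in\mathcal N(\mathcal F)$. The tensor $\mathcal P*\mathcal W$ has tubal rank at most $r$. Best rank-$r$ approximation in each Fourier slice gives
$$\|\mathcal W_{r^c}\|_*\le\|\mathcal W-\mathcal P*\mathcal W\|_*\le\|P_\perp\mathcal W\|_*+\|(\mathcal I-\mathcal P)*\mathcal W*\mathcal Q\|_*.$$
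The last tensor has tubal rank at most $r$, and its singular values are dominated by those of $\mathcal W$. Its nuclear norm is thus at most $\|\mathcal W_r\|_*$. By (3.3), $(1-s)\|\mathcal W_{r^c}\|_*\le\|P_\perp\mathcal W\|_*$, and so
$$\|\mathcal W_r\|_*\le\frac{s}{1-s}\|P_\perp\mathcal W\|_*,\qquad\|\mathcal W\|_*\le\frac{1+s}{1-s}\|P_\perp\mathcal W\|_*.$$
Let $\sigma\in\mathbb R^{rn_3}$ list the leading singular values of the Fourier slices of $\mathcal X$. Then $0\le\sigma_k/\tau=\sigma_k\|\sigma\|_1/\|\sigma\|_2^2\le\sqrt{rn_3}$, so $\|\mathcal G\|=\max_k|1-\sigma_k/\tau|\le\sqrt{rn_3}$. Since $\mathcal G$ has tubal rank at most $r$, von Neumann's trace inequality gives $|\langle\mathcal G,\mathcal W\rangle|\le\sqrt{rn_3}\,\|\mathcal W_r\|_*$. ∎

## Appendix B. Proofs of the completion guarantees

We write $\|Y\|_{L_q}=(\mathbb E|Y|^q)^{1/q}$. Besides symmetrization and Gaussian concentration, we use four published inequalities.

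**Lemma B.1.** *Let $q\ge2$.*

*(a) (Contraction [8, Theorem 4.12].) For independent random signs $\varepsilon_a$ and a bounded set $K$ of vectors,*
$$\Big\|\sup_{v\in K}\Big|\sum_a\varepsilon_a|v_a|\Big|\Big\|_{L_q}\le2\Big\|\sup_{v\in K}\Big|\sum_a\varepsilon_av_a\Big|\Big\|_{L_q}.$$

*(b) (Rosenthal–Pinelis [11, Theorem 4.1].) For independent centered vectors $Y_k$ in a Hilbert space with norm $|\cdot|$,*
$$\Big\|\sum_kY_k\Big\|_{L_q}\le C\sqrt q\Big(\sum_k\mathbb E|Y_k|^2\Big)^{1/2}+Cq\,\Big\|\max_k|Y_k|\Big\|_{L_q}.$$

*(c) (Matrix Bernstein [13, Theorem 1.6], with the tail integrated.) Let $Y_k$ be independent centered real $m_1\times m_2$ matrices with $\|Y_k\|_2\le b$. Suppose that $\sum_k\mathbb EY_kY_k^T$ and $\sum_k\mathbb EY_k^TY_k$ have norm at most $\sigma^2$. Then*
$$\mathbb E\Big\|\sum_kY_k\Big\|_2^q\le(m_1+m_2)\,C^q(\sigma\sqrt q+bq)^q.$$

*(d) (Bandeira–van Handel [1, Theorem 3.1].) Let $Y$ be an $m_1\times m_2$ matrix with independent centered Gaussian entries of variance at most $\sigma_*^2$. If the variances in each row and each column sum to at most $\sigma^2$, then*
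$$\mathbb E\|Y\|_2\le C\big(\sigma+\sigma_*\sqrt{\log(m_1+m_2)}\big).$$

**Lemma B.2.** *The matrix $M_{ii'}=\|\mathcal P_{ii':}\|_2^2+\lambda\mathbf 1_{i=i'}$ is symmetric, with row sums at most $2\lambda$. For $a=(i',j,l)$,*
$$\|(P_T\mathcal E_a)_{i::}\|_F^2\le M_{ii'}.$$
*Consequently, the symmetric kernel $\Pi_{ab}=\langle P_T\mathcal E_a,P_T\mathcal E_b\rangle$ satisfies*
$$\sum_b\Pi_{ab}^2=\|P_T\mathcal E_a\|_F^2\le2\lambda,\qquad|\Pi_{ab}|\le2\lambda.$$

*Proof.* The claims about $M$ follow from $\mathcal P=\mathcal P^*$ and $\|\mathcal P_{i::}\|_F=\|\mathcal U_{i::}\|_F$. Write
$$P_T\mathcal E_a=\mathcal P*\mathcal E_a*(\mathcal I-\mathcal Q)+\mathcal E_a*\mathcal Q.$$
The $i$th horizontal slices of the two terms are orthogonal. The $i$th slice of $\mathcal P*\mathcal E_a$ consists of one cyclic shift of the tube $\mathcal P_{ii':}$, and multiplication by $\mathcal I-\mathcal Q$ cannot increase its norm. The $i$th slice of $\mathcal E_a*\mathcal Q$ has squared norm $\mathbf 1_{i=i'}\|\mathcal V_{j::}\|_F^2$. This proves the slice bound. Summation over $i$ and the Cauchy–Schwarz inequality give the rest. ∎

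### B.1. Proof of Lemma 4.4

Put $\gamma=C_1\sqrt{dn_3/p}$, $q=12L$, and $\delta_a=\mathbf 1_{a\in\Omega}$. Since $\lambda\ge1/n$, we have $q\le12pd$. Define
$$K=\{\mathcal W:\|\mathcal W\|_1+\gamma\|P_\perp\mathcal W\|_*\le1\},\qquad S=\sup_{\mathcal W\in K}\Big|\sum_a(1-\delta_a/p)|\mathcal W_a|\Big|.$$
If $S\le1/2$, then homogeneity gives
$$\|\mathcal W\|_1-p^{-1}\|P_\Omega\mathcal W\|_1\le\tfrac12\|\mathcal W\|_1+\tfrac12\gamma\|P_\perp\mathcal W\|_*$$
for every $\mathcal W$, which is the claim. By Markov's inequality, it suffices to prove $\|S\|_{L_q}\le1/(2e)$.

Let $\mathcal Y=\sum_a\varepsilon_a\delta_a\mathcal E_a$, with independent random signs $\varepsilon_a$. For $\mathcal W\in K$,
$$|\langle\mathcal Y,\mathcal W\rangle|\le|\langle P_T\mathcal Y,\mathcal W\rangle|+|\langle\mathcal Y,P_\perp\mathcal W\rangle|\le\|P_T\mathcal Y\|_\infty+\|\mathcal Y\|/\gamma.$$
The set $K$ is deterministic. Symmetrization, followed by Lemma B.1(a) conditionally on $\Omega$, gives
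$$\|S\|_{L_q}\le\frac4p\Big(\big\|\,\|P_T\mathcal Y\|_\infty\big\|_{L_q}+\gamma^{-1}\big\|\,\|\mathcal Y\|\,\big\|_{L_q}\Big). \tag{B.1}$$
Below we use that the maximum of at most $e^q$ random variables has $L_q$ norm at most $e$ times the largest individual $L_q$ norm.

The entries of $P_T\mathcal Y$ are the sums $\sum_b\Pi_{ab}\varepsilon_b\delta_b$, and there are at most $N^2$ of them. Lemmas B.1(b) and B.2 give
$$\big\|\,\|P_T\mathcal Y\|_\infty\big\|_{L_q}\le C(\sqrt{qp\lambda}+q\lambda). \tag{B.2}$$

For $\|\mathcal Y\|$, Jensen's inequality lets us replace the signs by standard Gaussian variables, at the cost of a factor $\sqrt{\pi/2}$. Let $D$ be the largest number of observations in a horizontal or lateral slice. Given $\Omega$, the real part of each Fourier slice is then a matrix with independent centered Gaussian entries, and so is the imaginary part. The variance of entry $(i,j)$ is at most $\sum_l\delta_{ijl}\le n_3$. The variances in each row and column thus sum to at most $D$.

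By Lemma B.1(d) and Gaussian concentration, the spectral norm of each of these $2n_3$ matrices has conditional $L_q$ norm at most $C(\sqrt D+\sqrt{n_3q})$. Lemma B.1(b), applied to the $n_1+n_2$ slice counts, gives $\|D\|_{L_q}\le C(pdn_3+q)$. Since $q\le12pd$,
$$\big\|\,\|\mathcal Y\|\,\big\|_{L_q}\le C\sqrt{pdn_3}. \tag{B.3}$$
Combining (B.1)–(B.3) yields $\|S\|_{L_q}\le C(C_1^{-1/2}+C_1^{-1})$, with $C$ independent of $C_1$. Taking $C_1$ large completes the proof. ∎

### B.2. Proof of Lemma 4.5

The averaging over distinct labels, the mixed norms, and the pairing of batch size with moment order used here are due to Yan et al. [15] in the matrix case. They credit the moment schedule to [3]. We give a full proof in our setting.

For $q\ge2$, define
$$\nu_q(\mathcal H)^q=\lambda^{-q/2}\sum_a|\mathcal H_a|^q+\sum_i\|\mathcal H_{i::}\|_F^q+\sum_j\|\mathcal H_{:j:}\|_F^q.$$

**Lemma B.3.** *Let $q\ge2$ and $p'>0$ satisfy $\kappa:=\sqrt{q\lambda/p'}\le1$. Let $(\xi_{t,a})$ be a finite family of independent centered variables with $|\xi_{t,a}|\le1/p'$ and $\sum_t\mathbb E\xi_{t,a}^2\le1/p'$ for each $a$. For any fixed $\mathcal H$, the tensor $\Delta=\sum_{t,a}\xi_{t,a}\mathcal H_a\mathcal E_a$ satisfies*
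$$\mathbb E\,\nu_q(P_T\Delta)^q\le(C_3\kappa)^q\nu_q(\mathcal H)^q,\qquad\mathbb E\|\Delta\|^q\le N\big(C_3\sqrt{q/p'}\big)^q\nu_q(\mathcal H)^q,$$
*where $C_3$ is an absolute constant.*

*Proof.* Write $\nu=\nu_q(\mathcal H)$. We have $\sum_t\mathbb E|\xi_{t,a}|^q\le(p')^{1-q}$ and
$$q^q(\lambda/p')^{q-1}=q\kappa^{2q-2}\le(2\kappa)^q. \tag{B.4}$$
A symmetric nonnegative matrix with row sums at most $2\lambda$ has norm at most $2\lambda$ on $\ell_{q/2}$. By Lemma B.2, this applies to $(\Pi_{ab}^2)$ and to $M$. In Lemma B.1(b), we bound the $q$th power of the maximum by the sum of the $q$th powers.

For the entries, $\sum_b|\Pi_{ab}|^q\le(2\lambda)^{q-1}$ and (B.4) give
$$\begin{aligned}\sum_b\mathbb E|(P_T\Delta)_b|^q&\le C^q\sum_b\Big(\frac q{p'}\sum_a\Pi_{ab}^2\mathcal H_a^2\Big)^{q/2}+(Cq)^q(p')^{1-q}\sum_{a,b}|\Pi_{ab}\mathcal H_a|^q\\&\le(C\kappa)^q\sum_a|\mathcal H_a|^q.\end{aligned}$$

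For the horizontal slices, $\sum_i\|(P_T\mathcal E_a)_{i::}\|_F^q\le(2\lambda)^{q/2}$ gives
$$\sum_i\mathbb E\|(P_T\Delta)_{i::}\|_F^q\le C^q\sum_i\Big(\frac q{p'}\sum_{i'}M_{ii'}\|\mathcal H_{i'::}\|_F^2\Big)^{q/2}+(Cq)^q(p')^{1-q}(2\lambda)^{q/2}\sum_a|\mathcal H_a|^q.$$
The first term is at most $(C\kappa)^q\nu^q$. So is the second, by $\sum_a|\mathcal H_a|^q\le\lambda^{q/2}\nu^q$, $\lambda\le1$, and (B.4). Transposition gives the same bound for the lateral slices. This proves the first inequality.

For $a=(i,j,l)$, the matrix $E=\mathrm{bcirc}(\mathcal E_a)$ satisfies $EE^T=I\otimes e_ie_i^T$ and $E^TE=I\otimes e_je_j^T$. Lemma B.1(c) therefore applies to $\mathrm{bcirc}(\Delta)$ with $\sigma^2=\nu^2/p'$ and $b=\sqrt\lambda\,\nu/p'$. Since $\sigma\sqrt q+bq=(1+\kappa)\nu\sqrt{q/p'}$, the second inequality follows. ∎

We now prove Lemma 4.5. Put $h=\|\mathcal H\|_{\infty,2}$, which we may assume is positive. The tensor $\mathcal P*\mathcal E_a$ is supported on one lateral slice and has Frobenius norm at most $\sqrt\lambda$. Hence $|\mathcal H_a|=|\langle\mathcal P*\mathcal E_a,\mathcal H\rangle|\le\sqrt\lambda\,h$, and
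$$\nu_q(\mathcal H)^q\le(n_1n_2n_3+n_1+n_2)h^q\le N^2h^q. \tag{B.5}$$

*Step 1: an exact expansion.* Let $J=\lceil20L\rceil$ and $m=J!$. Take independent Bernoulli samples $\Omega_1,\dots,\Omega_m$ of rate $p/m$. Their union has rate at most $p$, so we may couple them with $\Omega$ so that all are contained in $\Omega$. Put $A_t=\mathrm{Id}-(m/p)P_{\Omega_t}$. For $1\le k\le J$, let $\mathcal D_k$ be the average of
$$A_{t_k}P_TA_{t_{k-1}}\cdots P_TA_{t_1}\mathcal H$$
over all ordered $k$-tuples of distinct labels.

If $P_\Omega\mathcal W=\mathcal O$, then $\langle A_t\mathcal B,\mathcal W\rangle=\langle\mathcal B,\mathcal W\rangle$ for every $\mathcal B$. Thus $\langle\mathcal D_1,\mathcal W\rangle=\langle\mathcal H,\mathcal W\rangle$ and $\langle\mathcal D_{k+1},\mathcal W\rangle=\langle P_T\mathcal D_k,\mathcal W\rangle$. Telescoping gives
$$\langle\mathcal H,\mathcal W\rangle=\sum_{k=1}^{J-1}\langle\mathcal D_k,P_\perp\mathcal W\rangle+\langle\mathcal D_J,\mathcal W\rangle. \tag{B.6}$$

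*Step 2: moments.* Fix $k$, and set $p'=p/k$ and $q=2J/k\ge2$. Then $\kappa=\sqrt{2J\lambda/p}$ does not depend on $k$. For large $C_2$, we have $\kappa\le1$ and $C_3\kappa\le e^{-2}$.

Partition the labels into $k$ ordered groups of size $m/k$, and let $\widetilde A_j$ be the average of $A_t$ over group $j$. The operators $\widetilde A_j$ are independent. Each multiplies entry $a$ by the sum, over its group, of the variables
$$\xi_{t,a}=(p/m-\mathbf 1_{a\in\Omega_t})/p',$$
and these variables satisfy the hypotheses of Lemma B.3.

By multilinearity and symmetry, $\mathcal D_k$ is the average of $\widetilde A_kP_T\widetilde A_{k-1}\cdots P_T\widetilde A_1\mathcal H$ over all such partitions. Jensen's inequality, $k$ conditional applications of Lemma B.3, and (B.5) yield
$$\mathbb E\|\mathcal D_k\|^q\le N^3\Big(C_3h\sqrt{2J/p}\;e^{-2(k-1)}\Big)^q.$$
By Markov's inequality, except with probability $N^3e^{-kq}=N^3e^{-2J}$,
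$$\|\mathcal D_k\|\le C_3h\sqrt{2J/p}\;e^{2-k}. \tag{B.7}$$

*Step 3: conclusion.* Since $JN^3e^{-2J}\le N^{-12}$, the bounds (B.7) for all $k$ and the conclusion of Lemma 4.4 hold together with probability at least $1-2N^{-12}$. For large $C_2$ we have $p\ge1/n$, so Lemma 4.4 gives $\|\mathcal W\|_1\le C_1N\|P_\perp\mathcal W\|_*$ on $\mathcal N(P_\Omega)$. Using (B.6), $\|\mathcal D_J\|_\infty\le\|\mathcal D_J\|$, and $Ne^{-J}\le1$, we obtain
$$|\langle\mathcal H,\mathcal W\rangle|\le\Big(\sum_{k<J}\|\mathcal D_k\|+C_1N\|\mathcal D_J\|\Big)\|P_\perp\mathcal W\|_*\le Ch\sqrt{L/p}\,\|P_\perp\mathcal W\|_*.$$
The last constant does not depend on $C_2$, so we may take $C_2\ge C$. ∎

### B.3. Proofs of Theorem 4.1 and Proposition 4.3

Take $C_0=16C_2^2$, $c_0=1/(12C_1)$, and $\gamma=C_1\sqrt{dn_3/p}$, so that $R=\tau/(12\gamma)$.

*Proof of Theorem 4.1.* Lemma 4.4 gives (3.2) for $\mathcal F=P_\Omega$ and the $\ell_1$ norm. Let $\mathcal W\in\mathcal N(P_\Omega)$. Since $\|\mathcal U*\mathcal V^*\|_{\infty,2}=\sqrt\lambda$, Lemma 4.5 gives
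$$|\langle\mathcal U*\mathcal V^*,\mathcal W\rangle|\le\tfrac14\|P_\perp\mathcal W\|_*.$$
The same bound holds for $|\langle\mathcal X/\tau,\mathcal W\rangle|$. If the minimum in (4.2) is its first term, this follows from Lemma 4.5 with $\mathcal H=\mathcal X/\tau$. Otherwise $\gamma\|\mathcal X\|_\infty/\tau\le1/4$, and it follows from (3.2).

Thus the tangent NSP holds with $\theta=1/2$, with total failure probability at most $5N^{-12}$. Apply Theorem 3.2 with $\epsilon=\|\mathcal W\|_\infty/(12R)\le1/12$. Its first part gives
$$\|\mathcal Z\|_*-\rho\|\mathcal Z\|_F\ge\frac{11}{24\gamma}\|\mathcal W\|_1\ge\frac R\tau\|\mathcal W\|_1,$$
which proves (i). Its second part proves (ii). ∎

*Proof of Proposition 4.3.* Let $\mathcal W=\mathcal Z-\mathcal X$. The left side of (A.2) is nonpositive, and $\|\mathcal W\|_F^2\le R\|\mathcal W\|_1$. Therefore
$$\gamma\|P_\perp\mathcal W\|_*\le\gamma\Big(\|\mathcal G\|_\infty+\frac R{2\tau}\Big)\|\mathcal W\|_1\le\Big(\frac14+\frac1{24}\Big)\|\mathcal W\|_1\le\frac12\|\mathcal W\|_1.$$
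Substituting this into Lemma 4.4 proves the claim. ∎

## Appendix C. Proof of Theorem 4.6

**(i)** By transposition, assume $n_1=d$. Put $k=\lceil1/(pn_3)\rceil\le n$, so that $kpn_3\ge1$ and $kp\le3/2$. Define $\mathcal A\in\{0,1\}^{d\times1\times n_3}$ by setting $\mathcal A_{i1l}=1$ exactly when none of $(i,1,l),\dots,(i,k,l)$ is observed. Its entries are independent. Each equals one with probability $(1-p)^k\ge4^{-kp}\ge1/8$, and equals zero with probability at most $kp$.

Let $\mathbf 1$ be the all-ones tensor of the same size. By Chernoff's bounds, with probability at least $1-e^{-d/64}-e^{-d/3}$,
$$\|\mathcal A\|_F^2\ge dn_3/16,\qquad\|\mathbf 1-\mathcal A\|_F^2\le2kpdn_3.$$
Since $\|\mathbf 1\|_*=\sqrt d$, inequality (2.1) for tubal rank one gives
$$\|\mathcal A\|_*\le\sqrt d+\sqrt{2kpdn_3}\le(1+\sqrt2)\sqrt{kpdn_3}.$$

Let $\mathcal W_0$ have its first $k$ lateral slices equal to $\mathcal A$ and the others zero. It vanishes on $\Omega$ and has tubal rank one. Moreover,
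$$\frac{\|\mathcal W_0\|_F^2}{\|\mathcal W_0\|_*}=\frac{k\|\mathcal A\|_F^2}{\sqrt k\,\|\mathcal A\|_*}>\frac1{40}\sqrt{\frac{dn_3}p}.$$
Set $\mathcal W=\pm160\,\tau\sqrt{p/(dn_3)}\,\mathcal W_0$, with the sign chosen so that $\langle\mathcal X,\mathcal W\rangle\ge0$. Then $\|\mathcal W\|_F^2>4\tau\|\mathcal W\|_*$. Using $\|\mathcal X\|_*=\rho^2\tau$, $\|\mathcal W\|_*\le\|\mathcal W\|_F$, and $\rho^2\ge2$, we obtain
$$\|\mathcal X+\mathcal W\|_*^2\le(\|\mathcal X\|_*+\|\mathcal W\|_*)^2<\rho^2\|\mathcal X\|_F^2+\Big(\frac{\rho^2}2+1\Big)\|\mathcal W\|_F^2\le\rho^2\|\mathcal X+\mathcal W\|_F^2.$$
Thus $\mathcal Z=\mathcal X+\mathcal W$ has the required properties.

**(ii)** By transposition, assume $\|\mathcal X_{i::}\|_F=\beta\tau=:h$ for some $i$. Let $\mathcal J$ agree with $\mathcal X$ on this slice and vanish elsewhere, and put $\mathcal W=\mathcal J-P_\Omega\mathcal J\in\mathcal N(P_\Omega)$. By Markov's inequality, $\|P_\Omega\mathcal J\|_F^2\le2ph^2$ with probability at least $1/2$. On this event, (2.1) and $p\le1/4$ give
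$$\|P_\Omega\mathcal J\|_*\le\sqrt{2p}\,h,\qquad\langle\mathcal X,\mathcal W\rangle\ge h^2/2.$$

Write $\mathcal X=\mathcal A*\mathcal B$ with $\mathcal A=\mathcal U*\mathcal S^{1/2}$ and $\mathcal B=\mathcal S^{1/2}*\mathcal V^*$, the square root being taken in each Fourier slice. Then $\|\mathcal A\|_F^2=\|\mathcal B\|_F^2=\|\mathcal X\|_*$ and
$$\|\mathcal A_{i::}\|_F^2=\langle\mathcal U_{i::},(\mathcal U*\mathcal S)_{i::}\rangle\le\sqrt\lambda\,h.$$
Multiplying $\mathcal A_{i::}$ by $1+t$ turns the product into $\mathcal X+t\mathcal J$. The nuclear norm of a product is at most half the sum of the squared Frobenius norms of its factors. Hence, for $t>0$,
$$\|\mathcal X+t\mathcal J\|_*\le\|\mathcal X\|_*+(t+t^2/2)\sqrt\lambda\,h.$$
The Cauchy–Schwarz inequality gives $\rho\|\mathcal X+t\mathcal W\|_F\ge\|\mathcal X\|_*+t\langle\mathcal X,\mathcal W\rangle/\tau$. Therefore
$$\|\mathcal X+t\mathcal W\|_*-\rho\|\mathcal X+t\mathcal W\|_F\le th\Big((1+t/2)\sqrt\lambda+\sqrt{2p}-\beta/2\Big).$$
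The right side is negative for small $t>0$, because $\sqrt\lambda<\beta/4$ and $\sqrt{2p}\le\beta/4$.

**(iii)** We use the missed-row idea of Candès and Tao [3]. Let $u_1,\dots,u_r\in\mathbb R^n$ be the normalized indicators of disjoint sets $I_1,\dots,I_r$ of size $\ell$. Let $\mathcal X$ have first frontal slice $\sum_ku_ku_k^T$ and all other frontal slices zero. Then $\rho=\sqrt r$, $\tau=1$, and $\lambda=\beta^2=1/\ell$.

The $nn_3$ sets $\{i\}\times I_1\times\{l\}$ are disjoint. Each is entirely unobserved with probability $(1-p)^\ell\ge e^{-2p\ell}\ge(nn_3)^{-1/2}$. With probability at least $1-e^{-\sqrt{nn_3}}$, this happens for some pair $(i,l)$.

Let $\mathcal W$ have $l$th frontal slice $e_iu_1^T$ and all other frontal slices zero. For $t>0$, the tensor $\mathcal X+t\mathcal W$ is feasible. All its Fourier slices vanish on the orthogonal complement of $u_1,\dots,u_r$, so its tubal rank is at most $r$. Its zero-frequency slice fixes $u_2$ and maps $u_1$ to $u_1+te_i$, which has norm greater than one. The $r$ leading singular values of that slice are therefore not all equal. By the equality case of (2.1), $\|\mathcal X+t\mathcal W\|_{\rm TNF}<\sqrt r=\rho$ for every $t>0$. ∎
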